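# MINIMAX RATES FOR DENSITIES OF ANALYTIC FUNCTIONS OF OBSERVATIONS WITH AN ARBITRARY BOUNDED DENSITY

Claude

*Autonomous unpublished manuscript*

Let $q$ be a real analytic function of $m\ge2$ independent observations that depends on each of them. Their common density lives on a known compact interval and is bounded by a known constant. No smoothness is assumed. For every such $q$ we determine, up to constant factors, the minimax $L_1$-risk for estimating the density of $q(X_1,\dots,X_m)$.

If $q$ is locally a function of a sum $u_1(x_1)+\dots+u_m(x_m)$, the risk does not tend to zero. For every other $q$ it tends to zero polynomially fast. Its exact order is given by a square function of the conditional densities of $q$ under the uniform distribution, and is attained by a local U-statistic with a minimum distance bias correction. The order is parametric if and only if these conditional densities satisfy a square-integrability condition.

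For observations in $[-1,1]$, the density of $X_1^2+2\vartheta X_1X_2+X_2^2$ has minimax rate $\sqrt{\log n/n}$ unless $\vartheta$ is $0$ or $\pm1$. The density of the sample variance of three or more observations has minimax rate $1/\sqrt n$.

*AMS subject classifications:* Primary 62G07; secondary 62C20, 60B20.

*Keywords and phrases:* local U-statistic, minimum distance estimator, Elekes–Rónyai dichotomy, noncommutative Khintchine inequality.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from an unknown density $f$, and let $q$ be a known function of $m\ge 2$ variables. Frees (1994) discovered that the density $p_f$ of $q(X_1,\dots,X_m)$ can be easier to estimate than $f$ itself. His estimator is a local U-statistic, that is, a kernel estimator based on the values of $q$ at all $m$-tuples of observations, and it can converge at the rate $n^{-1/2}$. For sums, related results are in Saavedra and Cao (2000), Schick and Wefelmeyer (2004, 2007) and Nickl (2009). Giné and Mason (2007) obtain functional central limit theorems for general $q$.

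These results rest on two kinds of assumptions. Square-integrability of conditional densities controls the variance, and smoothness of $f$ or $p_f$ controls the bias. Schick and Wefelmeyer (2009a) asked how essential the first assumption is. It typically fails for $X_1^2+X_2^2$. Keeping a smoothness assumption, bounded variation, they found the pointwise rate $\sqrt{\log n/n}$. They proved its optimality in Schick and Wefelmeyer (2012), and obtained the rate $n^{-1/\nu}$ for $|X_1|^\nu+|X_2|^\nu$ with $\nu>2$ in Schick and Wefelmeyer (2009b).

We drop both assumptions and determine the best possible rate for every analytic $q$. Fix $B>1$ and let $\mathcal F$ be the set of all densities on $[0,1]$ that are bounded by $B$. Let $q$ be analytic in a neighborhood of $[0,1]^m$ and depend on all its arguments. We study

$$R_n=\inf_{\hat p}\sup_{f\in\mathcal F}E_f\|\hat p-p_f\|_1 .$$

The density $f$ itself cannot be estimated uniformly consistently over $\mathcal F$, and one might expect the same for $p_f$.

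Call $q$ *additive* if on some open box in $[0,1]^m$ it has the form

$$q(x)=\varphi\big(u_1(x_1)+\dots+u_m(x_m)\big)\tag{1.1}$$

with analytic $\varphi,u_1,\dots,u_m$. Sums, products and sums of squares are additive. For additive $q$ we show in Theorem 2 that $R_n$ stays bounded away from zero. Oscillations of $f$ of the form $\cos(\xi u_j)$ reappear in $p_f$ without damping, and no sample can identify an arbitrarily high frequency $\xi$.

Our main result says that this is the only obstruction. Let $U$ be uniformly distributed on $[0,1]^m$, and let $\psi_j(t,\cdot)$ be the conditional density of $q(U)$ given that the $j$-th coordinate of $U$ equals $t$. With $I_i=[(i-1)/n,i/n)$ set

$$\psi_{ji}(z)=\int_{I_i}\psi_j(t,z)\,dt,\qquad s_j(z)=\Big(\sum_{i=1}^n\psi_{ji}^2(z)\Big)^{1/2},\qquad \rho_n=\sum_{j=1}^m\int s_j(z)\,dz.\tag{1.2}$$

The sequence $\rho_n$ depends on $q$ only and decreases polynomially. By Theorem 1,

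$$R_n\asymp\rho_n\quad\text{for every } q \text{ that is not additive}.$$

Here $\asymp$ means that the ratio is bounded away from zero and infinity for large $n$. In particular, $R_n$ is of order $n^{-1/2}$ if and only if $q$ is not additive and

$$\int\Big(\int_0^1\psi_j^2(t,z)\,dt\Big)^{1/2}dz<\infty,\qquad j=1,\dots,m.\tag{1.3}$$

For non-additive $q$, square-integrability is therefore necessary and sufficient for the parametric rate, and smoothness of $f$ is not needed.

In the following examples we move the observations to $[-1,1]$ by an affine map.

**Example 1.** Let $q(x)=x_1^2+2\vartheta x_1x_2+x_2^2$. Writing $q_j$ for the partial derivatives, we have

$$\partial_1\partial_2\log|q_1/q_2|=\vartheta\big((\vartheta x_1+x_2)^{-2}-(x_1+\vartheta x_2)^{-2}\big).$$

By Lemma 1, $q$ is additive exactly for $\vartheta=0,\pm1$. For all other $\vartheta$, Corollary 2 applies with an arc of the line $x_2=-\vartheta x_1$ and gives $R_n\asymp\sqrt{\log n/n}$. Thus the rate found by Schick and Wefelmeyer is the minimax $L_1$-rate without any smoothness as soon as the sum of squares is slightly tilted. For an integer $\nu>2$ and $q(x)=x_1^\nu+(x_1+x_2)^\nu$, the ratio $q_1/q_2=1+(x_1/(x_1+x_2))^{\nu-1}$ does not factor, and the same corollary gives $R_n\asymp n^{-1/\nu}$.

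**Example 2.** Let $m\ge3$ and $q(x)=\sum_{j=1}^m(x_j-\bar x)^2$. Then

$$\partial_3\log|q_1/q_2|=\big((x_2-\bar x)^{-1}-(x_1-\bar x)^{-1}\big)/m,$$

so $q$ is not additive. Given $x_j=t$, it is a positive definite quadratic form in the $m-1$ differences $x_i-t$. Hence $\psi_j(t,z)\le Cz^{(m-3)/2}$, and $R_n\asymp n^{-1/2}$. In contrast, the density of $\sum_{j=1}^m X_j^2$ has no uniformly consistent estimator for any $m$.

The exceptional class (1.1) is familiar in combinatorial geometry. Elekes and Rónyai (2000) showed that a bivariate polynomial takes many values on large product sets unless it is of this form. See Raz and Shem-Tov (2020) for more variables and Raz and Zahl (2020) for fractal sets. In harmonic analysis, Bourgain (1988), Joly, Métivier and Rauch (1995) and Christ (2020) showed that non-additive functions of two variables damp oscillations. For $m=2$, our Lemma 3 is a version of Christ's smoothing inequality. We prove it directly because we need the intermediate estimates. The four-point map in that proof appears in Tao (2015).

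Smoothing alone does not give the right rate. The degenerate part of a local U-statistic with bandwidth $b$ is of size $1/(n\sqrt b)$, so the parametric rate calls for a bias of order $b^{1/2}$. Lemma 3 provides only a small power of $b$. We therefore estimate the bias by a minimum distance method in the spirit of Yatracos (1985). Its error is bounded by the norm of a random matrix, for which the noncommutative Khintchine inequality loses a factor $\sqrt{\log n}$. We remove this factor with a comparison inequality, Proposition 3. It builds on the idea of Tropp (2018) and of Bandeira, Boedihardjo and van Handel (2023) that noncommutativity suppresses the logarithm, and it uses a bound of the latter authors.

We treat only rates in $L_1$. Pointwise behavior, limit distributions and computation are not addressed. Section 2 describes the estimator and states the results, and Section 3 proves them.

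## 2. Results.

The following condition is in force throughout.

**(Q)** *The function $q$ is real analytic in a neighborhood of $[0,1]^m$, where $m\ge2$, and none of its partial derivatives $q_1,\dots,q_m$ vanishes identically on $[0,1]^m$.*

An affine transformation of $q$ changes neither $R_n$ nor $\rho_n$, so we assume that $q$ takes values in $[0,1)$. We write $q_*\mu$ for the image of a signed measure $\mu$ under $q$, and identify absolutely continuous measures with their densities. Thus $p_f=q_*(f^{\otimes m})$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and $B$, and $n$ is sufficiently large.

Put $L_{kl}=\log|q_k/q_l|$. Call the pair $\{k,l\}$ *flat* if $\partial_k\partial_lL_{kl}$ and all $\partial_rL_{kl}$ with $r\ne k,l$ vanish identically. Otherwise call it *curved*. Multiplied by $(q_kq_l)^2$, these derivatives are analytic. Flatness can therefore be checked on any open set.

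**Lemma 1.** *The function $q$ is additive if and only if all pairs are flat. If $q$ is not additive and $m\ge3$, then at most one index belongs to all curved pairs.*

If $q$ is not additive and $m\ge3$, we can and do number the variables so that the following holds.

**(N)** *For each $j<m$ there is a curved pair that does not contain $j$.*

The next lemma describes the level at which $\psi_j$ should be truncated. Set

$$\bar s_j(z)=s_j(z)+n^{-1/2},\qquad \tilde\psi_j(t,z)=\min\{\psi_j(t,z),\,n\bar s_j(z)\},\qquad 0\le z<1 .$$

**Lemma 2.** *There is a $\beta>0$ such that $n^{-1/2}\le\rho_n\le Cn^{-\beta}$. Moreover, for almost all $z$,*

$$\int_0^1\psi_j(t,z)\tilde\psi_j(t,z)\,dt\le Cn\bar s_j^2(z).\tag{2.1}$$

Let $\Pi_N$ map a signed measure on $[0,1)$ to its histogram with $N$ bins of equal length. On $L_2$ this is an orthogonal projection.

**Lemma 3.** *If $q$ is not additive, there is a $\tau>0$ such that $\|p_f-\Pi_Np_f\|_1\le CN^{-\tau}$ for all $N$ and all $f\in\mathcal F$.*

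We now define the estimator for non-additive $q$. Let $\hat p_F$ be the histogram with $n$ bins of the values $q(X_{i_1},\dots,X_{i_m})$, taken over all $m$-tuples of distinct indices. This is a version of the Frees estimator with bandwidth $1/n$. Its mean is $\Pi_np_f$. Fix an integer $a\ge\max\{2,1/\tau\}$ and put

$$D=\Pi_{n^a}-\Pi_n .$$

By Lemma 3, the bias of $\hat p_F$ equals $-Dp_f$ up to an $L_1$-error of order $1/n$.

For a finite signed measure $\mu$ on $[0,1]$ define the seminorms

$$\|\mu\|_{(j)}=\sup\big\|Dq_*(g_1\otimes\dots\otimes g_{j-1}\otimes\mu\otimes g_{j+1}\otimes\dots\otimes g_m)\big\|_1,$$

where the supremum extends over measurable $g_i$ with $|g_i|\le1$. Let $\mu_1$ be the empirical measure of the first $\lfloor n/2\rfloor$ observations and $\mu_2$ that of the others. Choose $\hat f\in\mathcal F$ to minimize $\sum_{j<m}\|\hat f-\mu_1\|_{(j)}$ up to $1/n$. The choice can be made measurably from a countable $L_1$-dense subset of $\mathcal F$. Our estimator is

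$$\hat p=\hat p_F+Dq_*\big(\hat f^{\otimes(m-1)}\otimes\mu_2\big).\tag{2.2}$$

The density $\hat f$ need not be close to $f$ in $L_1$. The next result implies that it is close in the seminorms.

**Proposition 1.** *Suppose $q$ is not additive. Then $E_f\|\mu_1-f\|_{(j)}\le C\rho_n$ for $j<m$ and $f\in\mathcal F$.*

The matching lower bound holds whether or not $q$ is additive.

**Proposition 2.** *We have $R_n\ge c\rho_n$.*

**Theorem 1.** *Suppose $q$ satisfies (Q) and is not additive. Then, for all large $n$, the estimator (2.2) satisfies*

$$c\rho_n\le R_n\le\sup_{f\in\mathcal F}E_f\|\hat p-p_f\|_1\le C\rho_n .$$

**Theorem 2.** *Suppose $q$ satisfies (Q) and is additive. Then $\inf_nR_n>0$.*

**Corollary 1.** *Under (Q), we have $R_n=O(n^{-1/2})$ if and only if $q$ is not additive and (1.3) holds.*

For $m=2$, slower rates arise when level curves of $q$ touch lines parallel to an axis.

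**Corollary 2.** *Let $m=2$, let $q$ satisfy (Q) and not be additive, and let $\nu\ge2$ be an integer. Suppose that for $j=1,2$ the derivatives $\partial_jq,\dots,\partial_j^\nu q$ have no common zero in $[0,1]^2$. Suppose also that $\partial_2q=\dots=\partial_2^{\nu-1}q=0$ and $q_1\neq0$ on an analytic arc $x_2=y(x_1)$ in $(0,1)^2$. Then $R_n\asymp\sqrt{\log n/n}$ if $\nu=2$, and $R_n\asymp n^{-1/\nu}$ if $\nu>2$.*

We finish with the matrix inequality behind Proposition 1. Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For a finite family $A=(A_i)$ of real matrices put

$$\sigma^2(A)=\max\Big\{\Big\|\sum A_i^*A_i\Big\|,\Big\|\sum A_iA_i^*\Big\|\Big\},\qquad \Phi(A)=\sum A_i\otimes A_i,$$

$$v(A)=\sup\Big\{\Big\|\sum c_iA_i\Big\|_{HS}:\sum c_i^2\le1\Big\}.$$

The operator $\Phi(A)$ is the one used to define quantum expanders; see Pisier (2014). Let $\gamma_1,\gamma_2,\dots$ be independent standard complex Gaussian variables.

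**Proposition 3.** *Let $A$ and $A'$ be finite families of real $d\times d$ matrices with $d\ge3$, and let $0<\theta\le1$. Then, with a universal constant $C$,*

$$E\Big\|\sum\gamma_iA_i\Big\|\le \frac{C}{\sqrt\theta}\Big(\sigma(A)+\sigma(A')+d^{\theta}\|\Phi(A)-\Phi(A')\|^{1/2}\Big)+Cv(A')(\log d)^{3/2}.$$

Since $A_i\otimes A_i=(A_i\otimes I)(I\otimes A_i)$, the Cauchy–Schwarz inequality gives

$$\|\Phi(A)\|^2\le\Big\|\sum A_i^*A_i\Big\|\,\Big\|\sum A_iA_i^*\Big\| .\tag{2.3}$$

Hence the choice $A'=0$, $\theta=1/\log d$ returns the noncommutative Khintchine bound $C\sigma(A)\sqrt{\log d}$. We shall be able to keep $\theta$ fixed.

## 3. Proofs.

We need three facts about o-minimal structures; see van den Dries (1998) and van den Dries and Miller (1996). Restrictions to $[0,1]^m$ of functions analytic in a neighborhood are definable in the o-minimal structure $\mathbb R_{an}$.

(O1) Up to a null set, a definable subset of $(0,1)^m$ is a finite disjoint union of connected definable open sets, each of which meets every line parallel to an axis in an interval, possibly empty. This follows from $C^1$ cell decomposition by induction on $m$, on refining the base cells until the partial derivatives of the bounding functions have constant sign.

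(O2) If $F$ and $G$ are continuous on a compact set and definable in $\mathbb R_{an}$, and $G$ vanishes wherever $F$ does, then $|F|\ge c|G|^K$ for some positive $c$ and $K$. This is the Łojasiewicz inequality.

(O3) The volume of the fibers of a bounded set definable in $\mathbb R_{an}$ is a function definable in the o-minimal structure $\mathbb R_{an,\exp}$; see Comte, Lion and Rolin (2000). For a function of $(t,z)$ definable in an o-minimal structure there is an $M$ such that, for each $z$, removing at most $M$ values of $t$ leaves intervals on which the function is monotone.

Let $F$ be the product of $q_1,\dots,q_m$ and of those functions $(q_kq_l)^2\partial_k\partial_lL_{kl}$ and $(q_kq_l)^2\partial_rL_{kl}$, $r\ne k,l$, that do not vanish identically. Apply (O1) to $\{F\ne0\}$ and call the resulting sets $\Omega$ *cells*. Each factor of $F$ has constant sign on each cell. Measuring distances in the maximum norm, put for $0<\lambda\le1/2$

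$$\Omega_\lambda=\{x:\operatorname{dist}(x,\Omega^c)\ge\lambda\},\qquad \chi_\Omega(x)=\min\big\{1,(\operatorname{dist}(x,\Omega^c)/\lambda-1)_+\big\}.$$

A box whose corners lie in $\Omega$ is contained in $\Omega$. Shifting one coordinate at a time shows that $\{x\in\Omega:x+w\notin\Omega\}$ has volume at most $\sum|w_j|$. Hence

$$\int_{[0,1]^m}\Big(1-\sum_\Omega\chi_\Omega\Big)\le C\lambda.\tag{3.1}$$

From now on $K$ denotes an exponent that depends only on $q$ and may change from line to line. Note that $\lambda^{-K}$ absorbs constants. By (O2), each factor of $F$ has modulus at least $\lambda^K$ on $\Omega_{\lambda/2}$. Since $q$ is strictly monotone on each axis-parallel section of $\Omega$, a substitution gives

$$\int\mathbf 1_{\Omega_\lambda}(x)\,|h(q(x))|\,dx_j\le\lambda^{-K}\|h\|_1\tag{3.2}$$

for every $j$ and all values of the other coordinates.

**Proof of Lemma 1.** We work in a box on which no $q_j$ vanishes. There $\{k,l\}$ is flat if and only if $q_k/q_l$ is a function of $x_k$ times a function of $x_l$. Under (1.1) we have $q_k/q_l=u_k'/u_l'$, so all pairs are flat.

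Suppose $\{k,l\}$ and $\{r,l\}$ are flat, say $q_k=\alpha(x_k)\beta(x_l)q_l$ and $q_r=\tilde\alpha(x_r)\tilde\beta(x_l)q_l$. The vector fields $\alpha^{-1}\partial_k-\beta\partial_l$ and $\tilde\alpha^{-1}\partial_r-\tilde\beta\partial_l$ annihilate $q$. So does their commutator $(\beta\tilde\beta'-\tilde\beta\beta')\partial_l$. Thus $\beta/\tilde\beta$ is constant, and $\{k,r\}$ is flat.

If all pairs are flat, this argument with $l=m$ yields analytic $u_1,\dots,u_m$ with $q_k/q_m=u_k'(x_k)/u_m'(x_m)$ for all $k$. Then $q$ and $\sum u_j(x_j)$ have parallel nonvanishing gradients, which gives (1.1) locally.

Finally, if $q$ is not additive and two indices belong to all curved pairs, then they form the only curved pair. For $m\ge3$ this contradicts the transitivity just shown. $\square$

**Proof of Lemma 2.** The Cauchy–Schwarz inequality gives $s_j\ge n^{-1/2}\sum_i\psi_{ji}$, and this sum integrates to one. By (3.1) and (3.2) we have $\psi_j\le\lambda^{-K}+\psi'$ with $\psi'\geq 0$ and $\iint\psi'\le C\lambda$. Hence $\rho_n\le\lambda^{-K}n^{-1/2}+C\lambda$. Taking for $\lambda$ a small negative power of $n$ gives the upper bound.

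By (O3), the conditional distribution function belonging to $\psi_j$ is definable. We may take for $\psi_j$ its derivative in $z$ where this exists, and zero elsewhere. This function is definable too. Fix $z$. For all but a bounded number of indices $i$, the function $\psi_j(\cdot,z)$ is monotone on $I_{i-1}\cup I_i\cup I_{i+1}$. For such $i$ it is at most $n(\psi_{j,i-1}+\psi_{j,i+1})$ on $I_i$. These intervals contribute at most

$$n\sum_i\psi_{ji}(\psi_{j,i-1}+\psi_{j,i+1})\le2ns_j^2$$

to the integral in (2.1). Each remaining interval contributes at most $n\bar s_j\psi_{ji}\le n\bar s_j^2$. $\square$

The next lemma contains the estimates that we draw from curvature. Coordinates that are not displayed are held fixed, and the bounds are uniform in them.

**Lemma 4.** *Let $\chi=\chi_\Omega$, and let $h,h'\in L_2[0,1]$ with $\Pi_Nh=0$.*

*(a) Suppose $\partial_rL_{kl}\not\equiv0$ for some $r\neq k,l$. With $t=x_r$ and $y=(x_k,x_l)$,*

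$$\Big|\int\chi(t,y)\chi(t',y)h(q(t,y))h'(q(t',y))\,dy\Big|\le\lambda^{-K}\min\Big\{1,\frac1{N|t-t'|^{2}}\Big\}\|h\|_2\|h'\|_2 .$$

*(b) Suppose $\partial_k\partial_lL_{kl}\not\equiv0$. With $t=x_k$ and $y=x_l$, define*

$$SH(y,y')=\int\chi(t,y)\chi(t,y')H\big(q(t,y),q(t,y')\big)\,dt$$

*for $H\in L_2([0,1]^2)$. Then $\|SH\|_2\le\lambda^{-K}\|H\|_2$. If $\Pi_NH(\cdot,z')=0$ for all $z'$, then*

$$\|(y-y')SH\|_2\le\lambda^{-K}N^{-1/6}\|H\|_2 .$$

*(c) Let $\Lambda=\{k,l,r\}$ in case (a) and $\Lambda=\{k,l\}$ in case (b). If $|g_i|\le1$, then*

$$\Big|\int\chi\,h(q)\prod_{i\in\Lambda}g_i(x_i)\,dx_i\Big|\le\lambda^{-K}N^{-1/36}\|h\|_2 .$$

**Proof.** Write $L=L_{kl}$. Let $\Theta$ be a smooth map between Euclidean spaces of equal dimension, with Jacobian $J$. Then $J\cdot(\partial_1G)\circ\Theta$ is the derivative of $G\circ\Theta$ along a row of cofactors, which is a divergence-free vector field. If $\alpha/J$ is Lipschitz with compact support, integration by parts yields

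$$\Big|\int\alpha\cdot(\partial_1G)\circ\Theta\Big|\le C\|\nabla(\alpha/J)\|_\infty\int_{\operatorname{supp}\alpha}|G\circ\Theta|,\tag{3.3}$$

where $C$ depends on a bound for the first derivatives of $\Theta$.

We use this for $G=h_1\otimes h'$ and $G=H_1\otimes H$, where $h_1$ and $H_1$ are the primitives of $h$ and $H$ in the first variable that vanish at zero. They vanish at all multiples of $1/N$. Hence $\|h_1\|_2\le\|h\|_2/N$ and $\|H_1\|_2\le\|H\|_2/N$. By (3.2) and the Cauchy–Schwarz inequality, the integrals below are continuous in the $L_2$-norms of the two factors. So (3.3) extends to these $G$ by mollification.

(a) The bound with the minimum replaced by $1$ follows from (3.2). For the other one take $\Theta(y)=(q(t,y),q(t',y))$ and $\alpha(y)=\chi(t,y)\chi(t',y)$. On the support of $\alpha$,

$$J=q_l(t,y)q_k(t',y)\big(e^{L(t,y)-L(t',y)}-1\big).$$

The segment from $(t,y)$ to $(t',y)$ lies in $\Omega$, where $\partial_rL$ has constant sign. A piece of it of length $\min\{|t-t'|,\lambda/2\}$ lies in $\Omega_{\lambda/2}$. Hence $|L(t,y)-L(t',y)|\ge\lambda^K|t-t'|$, and so $|J|\ge\lambda^K|t-t'|$. It follows that $|\nabla(\alpha/J)|\le\lambda^{-K}|t-t'|^{-2}$. Now apply (3.3) and (3.2).

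(b) The first bound follows from (3.2), applied in $y$ and in $y'$. For the second, write

$$\|(y-y')SH\|_2^2=\int\alpha\cdot(H\otimes H)\circ\Theta\;dt\,dt'\,dy\,dy'$$

with

$$\Theta=\big(q(t,y),q(t,y'),q(t',y),q(t',y')\big),\qquad \alpha=(y-y')^2\chi(t,y)\chi(t,y')\chi(t',y)\chi(t',y').$$

On the support of $\alpha$,

$$J=q_l(t,y)q_k(t,y')q_k(t',y)q_l(t',y')(1-e^{\Delta}),$$

where $\Delta=L(t,y)-L(t,y')-L(t',y)+L(t',y')$. Up to sign, $\Delta$ is the integral of $\partial_k\partial_lL$ over a rectangle in $\Omega$ with corners in $\Omega_\lambda$. As in (a) we find $|J|\ge\lambda^K|t-t'||y-y'|$. The analytic function $J$ vanishes for $y=y'$. Thus $J=(y-y')J_0$, where $J_0$ has a bounded gradient and $|J_0|\ge\lambda^K|t-t'|$ on the support of $\alpha$.

Let $\eta=\min\{1,(|t-t'|/\kappa-1)_+\}$ with $0<\kappa\le1$. Then $|\nabla(\eta\alpha/J)|\le\lambda^{-K}\kappa^{-2}$. By (3.3), the part of the integral with weight $\eta\alpha$ is at most $\lambda^{-K}\kappa^{-2}N^{-1}\|H\|_2^2$. The other part involves only $|t-t'|\le2\kappa$ and is at most $\lambda^{-K}\kappa\|H\|_2^2$ by (3.2). Take $\kappa=N^{-1/3}$.

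(c) In case (a), the square of the integral is at most

$$\int\Big(\int\chi\, g_r\,h(q)\,dt\Big)^2dy\le\lambda^{-K}N^{-1/2}\|h\|_2^2 .$$

In case (b) it is at most

$$\int\Big(\int\chi\, g_l\,h(q)\,dy\Big)^2dt\le\|S(h\otimes h)\|_1\le\lambda^{-K}\big(\delta^{1/2}+\delta^{-1}N^{-1/6}\big)\|h\|_2^2,$$

as is seen by splitting at $|y-y'|=\delta$. Take $\delta=N^{-1/9}$. $\square$

**Proof of Lemma 3.** We have $\|p_f-\Pi_Np_f\|_1=\int hp_f$ for some $h$ with $|h|\le2$ and $\Pi_Nh=0$. By Lemma 1 there is a curved pair. So (3.1) and Lemma 4(c) bound this integral by $C(\lambda+\lambda^{-K}N^{-1/36})$. Take for $\lambda$ a small negative power of $N$. $\square$

**Proof of Proposition 3.** By homogeneity we may assume that the expression in the large parentheses equals one. Let $W=\sum\gamma_iA_i$, and let $W'$ be formed from $A'$ with independent Gaussian variables. Put

$$\tilde W=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad \Delta(M)=E[\tilde WM\tilde W]-E[\tilde W'M\tilde W'],$$

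with $\tilde W'$ defined in the same way. By the Cauchy–Schwarz inequality, $\|\Delta(M)\|\le(\sigma^2(A)+\sigma^2(A'))\|M\|\le\|M\|$.

Since $E\gamma_i^2=0$, the matrix $E[\tilde WM\tilde W]$ is block diagonal, with blocks $\sum A_iM_{22}A_i^*$ and $\sum A_i^*M_{11}A_i$. The norm of $\Delta$ with respect to the Hilbert–Schmidt norm is therefore $\|\Phi(A)-\Phi(A')\|\le d^{-2\theta}$. By Riesz–Thorin interpolation between Schatten classes, its norm on the Schatten class of order $r\in[2,\infty]$ is at most $d^{-4\theta/r}$.

Let $k=\lceil\log d\rceil$ and $Z=\sqrt t\,\tilde W+\sqrt{1-t}\,\tilde W'$. Put $\phi(t)=E\operatorname{tr}Z^{2k}$, with the normalized trace. Gaussian integration by parts gives, for $0<t<1$,

$$\phi'(t)=k\sum_{i=0}^{2k-2}E\operatorname{tr}\big[\Delta(Z^i)Z^{2k-2-i}\big].$$

The terms with indices $i$ and $2k-2-i$ are equal. For $i\le k-1$ we apply Hölder's inequality with $r=(2k-2)/i$ and obtain

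$$\big|\operatorname{tr}[\Delta(Z^i)Z^{2k-2-i}]\big|\le d^{-2\theta i/(k-1)}\operatorname{tr}Z^{2k-2}\le e^{-2\theta i}\operatorname{tr}Z^{2k-2}.$$

Hence $\phi'\le Ck\theta^{-1}\phi^{1-1/k}$, and so $\phi(1)^{1/k}\le\phi(0)^{1/k}+C/\theta$. Theorem 2.7 and Lemma 2.5 of Bandeira, Boedihardjo and van Handel (2023) give

$$\phi(0)^{1/(2k)}=\big(E\operatorname{tr}|W'|^{2k}\big)^{1/(2k)}\le2\sigma(A')+2k^{3/4}\big(\sigma(A')v(A')\big)^{1/2}.$$

This is at most $3\sigma(A')+k^{3/2}v(A')$. Finally, $E\|W\|\le(2d\,\phi(1))^{1/(2k)}\le C\phi(1)^{1/(2k)}$. $\square$

We now pass to randomly sampled operators. For a square-integrable family of operators indexed by a measure space, we define $\sigma$, $\Phi$ and $v$ with integrals in place of sums. Let $U_1,\dots,U_n$ be independent, uniform on $[0,1]$, and independent of the $\gamma_i$.

**Lemma 5.** *Let $\mathcal H$ and $\mathcal G$ be real separable Hilbert spaces with $\dim\mathcal H\le n^a$. Let $A_t:\mathcal H\to\mathcal G$, $0\le t\le1$, be a measurable family with $\sigma(A)\le1$ and $\|A_t\|^2\le\sqrt n$. Suppose that one of the following holds for some $\varepsilon>0$.*

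*(i) One of the operators $\int A_t^*A_t\,dt$ and $\int A_tA_t^*\,dt$ has norm at most $n^{-\varepsilon}$.*

*(ii) We have $\|A_t\|^2\le n^{1/4}$, and there is a family $A'$ with $\sigma(A')\le1$, $v(A')\le n^{-\varepsilon}$ and $\|\Phi(A)-\Phi(A')\|\le n^{-\varepsilon}$.*

*Then $E\|n^{-1/2}\sum_{i=1}^n\gamma_iA_{U_i}\|$ is bounded by a constant depending only on $a$ and $\varepsilon$.*

**Proof.** Constants in this proof depend on $a$ and $\varepsilon$. Let $T_1,\dots,T_n$ be independent and identically distributed operators of rank at most $n^{2a}$ and norm at most $R$, with average $\bar T$. We symmetrize and apply the noncommutative Khintchine inequality conditionally on the $T_i$, on spaces of dimension at most $n^{2a+1}$. This gives

$$E\|\bar T-ET_1\|\le Cn^{-1}\sqrt{\log n}\;E\sigma(T_1,\dots,T_n)\le CR\sqrt{\log n/n}.\tag{3.4}$$

If the $T_i$ are positive, then $\sigma^2(T_1,\dots,T_n)\le nR\|\bar T\|$. As in Rudelson (1999), the first inequality in (3.4) then yields

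$$E\|\bar T\|\le2\|ET_1\|+CR\log n/n.\tag{3.5}$$

Let $\hat A$ be the finite family $(n^{-1/2}A_{U_i})$. By (3.5), $E\sigma^2(\hat A)\le C$. In case (i) put $A'=0$. In both cases we have

$$E\|\Phi(\hat A)-\Phi(A')\|\le Cn^{-\varepsilon'},\qquad \varepsilon'=\min\{\varepsilon/2,1/5\}.$$

In case (i) this follows from (2.3) and (3.5). In case (ii) it follows from (3.4) with $T_i=A_{U_i}\otimes A_{U_i}$.

Now condition on the $U_i$. Let $P$ be the orthogonal projection onto the span of the ranges of the $A_{U_i}$, which has dimension at most $d=n^{a+1}$. Replacing $A'$ by $PA'$ increases none of $\sigma(A')$, $v(A')$ and $\|\Phi(\hat A)-\Phi(A')\|$. The matrix entries of $PA'$ span a finite-dimensional space of square-integrable functions of the index. Expanding them in an orthonormal basis gives a finite family with the same $\sigma$, $\Phi$ and $v$. Pad all matrices with zeros, apply Proposition 3 with $\theta=\varepsilon'/(2a+2)$, and take expectations. $\square$

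**Proof of Proposition 1.** Write $x=(t,y)$ with $t=x_j$, and drop the index $j$ from $\psi_j$, $\tilde\psi_j$ and $\bar s_j$. Let $\mathcal H$ be the range of $D$. Its dimension is at most $n^a$, and its elements satisfy $\Pi_nh=0$. Call $(g,h)$ *admissible* if $g(y)=\prod_{i\ne j}g_i(x_i)$ with $|g_i|\le1$, and $h\in\mathcal H$ with $|h|\le2$. Put

$$\phi_{g,h}(t)=\int g(y)h(q(t,y))\,dy .$$

By duality, $\|\mu\|_{(j)}\le\sup|\int\phi_{g,h}\,d\mu|$. Here and below the supremum is over admissible pairs.

*Step 1: Reduction to uniform observations.* With independent random signs $\epsilon_i$, let $r(k)=E\sup|\sum_{i\le k}\epsilon_i\phi_{g,h}(X_i)|$. This sequence is nondecreasing and subadditive, so $r(k)\ge kr(n)/(2n)$ for $k\le n$. Symmetrization gives $E\|\mu_1-f\|_{(j)}\le6r(n)/n$.

The uniform density is a mixture in which $f$ has weight $1/B$. Thus $U_1,\dots,U_n$ can be generated so as to contain a sample from $f$ of binomial size $M$ with mean $n/B$. By Jensen's inequality,

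$$E\sup\Big|\sum_{i\le n}\epsilon_i\phi_{g,h}(U_i)\Big|\ge Er(M)\ge r(n)/(2B).$$

Averages over random signs are dominated by a constant times Gaussian averages. It therefore suffices to show

$$E\sup\Big|\frac1n\sum_{i=1}^n\gamma_i\phi_{g,h}(U_i)\Big|\le C\rho_n.\tag{3.6}$$

*Step 2: Truncation.* Let $\lambda=n^{-\varepsilon}$. We choose $\varepsilon\le1/100$ so small that $\lambda^{-K}\le n^{1/100}$ for each of the finitely many exponents $K$ below. Write

$$1=\sum_\Omega\chi_\Omega+\chi_0+\chi_1,\qquad \chi_0=\Big(1-\sum_\Omega\chi_\Omega\Big)\mathbf 1[\psi(t,q)\le n\bar s(q)],$$

and split the integral defining $\phi_{g,h}$ accordingly. By (2.1),

$$\int\chi_1\le\iint\psi\,\mathbf 1[\psi>n\bar s]\,dt\,dz\le C\int\bar s\le C\rho_n .$$

So $\chi_1$ contributes at most $C\rho_n$ to (3.6).

Now let $\chi$ be $\chi_0$ or one of the $\chi_\Omega$. For almost all $t$, the image of $\chi(t,y)\,dy$ under $q(t,\cdot)$ has a density bounded by $\tilde\psi(t,\cdot)$. For $\chi_0$ this holds by definition. For $\chi_\Omega$ it follows from (3.2) and $\lambda^{-K}\le\sqrt n\le n\bar s$.

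*Step 3: Weights.* Define

$$w=1+\frac{\bar s}{\rho_n}+q_*1+\frac{q_*\chi_0}{\lambda},\qquad \omega(y)=n\rho_n^2+\int_0^1\frac{\tilde\psi(t,q(t,y))}{w(q(t,y))}\,dt .$$

Both functions are at least one. By (3.1) and (2.1),

$$\int w\le C,\qquad \int\omega=n\rho_n^2+\iint\frac{\psi\tilde\psi}{w}\,dt\,dz\le Cn\rho_n^2 .$$

Give $\mathcal H$ the norm of $L_2(w)$, let $\mathcal G=L_2(\omega)$, and define $A_t:\mathcal H\to\mathcal G$ by

$$\langle g,A_th\rangle_{\mathcal G}=\int g(y)\chi(t,y)h(q(t,y))\,dy.\tag{3.7}$$

Admissible pairs satisfy $\|g\|_{\mathcal G}\|h\|_{\mathcal H}\le C\sqrt n\rho_n$. Hence (3.6) follows once we verify the assumptions of Lemma 5.

By Step 2, $\int\chi h^2(q)w(q)/\tilde\psi(t,q)\,dy\le\|h\|_{\mathcal H}^2$. The Cauchy–Schwarz inequality in (3.7) therefore gives

$$\|A_t^*g\|_{\mathcal H}^2\le\int g^2(y)\frac{\tilde\psi(t,q(t,y))}{w(q(t,y))}\,dy .$$

Integrating over $t$ shows that $\|\int A_tA_t^*\,dt\|\le1$. Since $\tilde\psi/w\le n\rho_n$ and $\omega\ge n\rho_n^2$, we also get $\|A_t\|^2\le1/\rho_n\le\sqrt n$. Next, $A_th=\chi h(q)/\omega$, so

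$$\int\|A_th\|_{\mathcal G}^2\,dt\le\int h^2\,q_*\chi\le\|h\|_{\mathcal H}^2 .$$

Thus $\sigma(A)\le1$. For $\chi=\chi_0$ the last bound improves to $\lambda\|h\|^2_{\mathcal H}$, and (i) holds.

*Step 4: The cells.* Let $\chi=\chi_\Omega$. Write $\bar A_th=\chi(t,\cdot)h(q(t,\cdot))$ for the operator defined by (3.7) with unweighted $L_2$-norms. Since $w,\omega\ge1$, the operator $A_t$ is obtained from $\bar A_t$ by composing on both sides with contractions that do not depend on $t$. Upper bounds for norms, for $v$ and for differences of $\Phi$'s may therefore be checked without weights. In particular, (3.2) gives $\|A_t\|^2\le\lambda^{-K}\le n^{1/4}$.

If $m\ge3$, use (N) to pick a curved pair $\{k,l\}$ that does not contain $j$. There are three cases.

*Case 1: $m\ge3$ and $\partial_jL_{kl}\not\equiv0$.* Apply Lemma 4(a) with $r=j$ and $N=n$, and integrate over the remaining coordinates. This gives

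$$\|\Phi(\bar A)\|^2=\|\Phi(\bar A)^*\Phi(\bar A)\|\le\iint\|\bar A_{t'}^*\bar A_t\|^2\,dt\,dt'\le\lambda^{-K}n^{-1/2}.$$

So (ii) holds with $A'=0$.

*Case 2: $m\ge3$ and $\partial_jL_{kl}\equiv0$.* Since the pair is curved, Lemma 4(c) applies with a set $\Lambda$ that does not contain $j$. For admissible $g$ and all $t$ it yields $\|A_t^*g\|_{\mathcal H}\le\lambda^{-K}n^{-1/36}\le\lambda$. We replace the norm of $\mathcal G$ by the equivalent Hilbert norm with square

$$\|g\|_{\mathcal G}^2+\lambda^{-1}\int\|A_t^*g\|_{\mathcal H}^2\,dt,$$

and define the operators again by (3.7). The squared norm of an admissible $g$ grows by at most $1\le n\rho_n^2$. The vectors $A_t^*g$ are unchanged, and the norms of the vectors $A_th$ do not increase. Hence the bounds of Step 3 persist. In addition we now have $\|\int A_tA_t^*\,dt\|\le\lambda$, so (i) holds.

*Case 3: $m=2$.* Here $j=1$ and $\partial_1\partial_2L_{12}\not\equiv0$. We compare $A$ with a family in which distant values of $y$ receive independent noise. Let $\delta=n^{-1/12}$, let $P_u$ be multiplication by $\mathbf 1[u\le y\le u+\delta]$, and put

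$$A'_{t,u}=\delta^{-1/2}P_uA_t,\qquad \bar A'_{t,u}=\delta^{-1/2}P_u\bar A_t,\qquad 0\le t\le1,\quad -\delta\le u\le1 .$$

The $P_u$ are orthogonal projections in $\mathcal G$ with $\delta^{-1}\int P_u\,du=I$. Hence $\sigma(A')\le\sigma(A)\le1$. For $H\in\mathcal H\otimes\mathcal H$ we have

$$\big(\Phi(\bar A)-\Phi(\bar A')\big)H=\min\{1,|y-y'|/\delta\}\,SH .$$

By Lemma 4(b), this operator has norm at most $\lambda^{-K}\delta^{-1}n^{-1/6}\le\lambda$.

It remains to bound $v$. Let $c(t,u)$ have $L_2$-norm at most one. The operator $\iint c(t,u)\bar A'_{t,u}\,dt\,du$ maps $h$ to the function

$$y\mapsto\int\bar c(t,y)\chi(t,y)h(q(t,y))\,dt,\qquad \bar c(t,y)=\delta^{-1/2}\int_{y-\delta}^yc(t,u)\,du .$$

For fixed $y$ this is a linear functional of $h$. By (3.2), its squared norm is at most $\lambda^{-K}\int\bar c^2(t,y)\,dt$. Integrating over $y$ bounds the squared Hilbert–Schmidt norm by $\lambda^{-K}\|\bar c\|_2^2\le\lambda^{-K}\delta$. Thus $v(A')\le\lambda$, and (ii) holds. $\square$

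**Proof of Proposition 2.** Write $p_1=q_*1$. A bounded density $g$ concentrated on a short interval has $p_g\ne p_1$. So $t\mapsto p_{1+t(g-1)}$ is a nonconstant polynomial with values in $L_1$. Choose a small $t_0>0$ at which its derivative is nonzero and near which $1/2\le1+t(g-1)\le B$. The laws of the sample at $t_0$ and $t_0+n^{-1/2}$ have bounded chi-square distance. The two-point method gives

$$R_n\ge cn^{-1/2}.\tag{3.8}$$

Now let $\alpha=\min\{1,B-1\}/2$. Draw $\lfloor n/2\rfloor$ disjoint ordered pairs $(i,i')$ from $\{1,\dots,n\}$ uniformly at random. Attach independent random signs $\epsilon_i$ to them, and sample from

$$f=1+\alpha\sum_{(i,i')}\epsilon_i(\mathbf 1_{I_i}-\mathbf 1_{I_{i'}})\in\mathcal F.$$

Call a pair *empty* if $I_i\cup I_{i'}$ contains no observation. Whatever the pairing and the signs, this has probability $(1-2/n)^n\ge c$.

Condition on the pairing, the observations and the signs of the nonempty pairs. The likelihood does not involve the other signs, so they remain independent and uniform. For any estimator $\hat p$ and fixed $z$, the difference $P=p_f(z)-\hat p(z)$ is a polynomial of degree at most $m$ in these signs. Such polynomials satisfy $E|P|\ge e^{-m}(EP^2)^{1/2}$; see Theorem 9.22 of O'Donnell (2014). By Bessel's inequality we therefore have, conditionally,

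$$E|P|\ge e^{-m}\Big(\sum_{(i,i')\text{ empty}}(E[\epsilon_iP])^2\Big)^{1/2}.$$

Put $\Psi_i=\sum_j\psi_{ji}(z)$. When the $\epsilon$'s vary in $[-1,1]$ we have $1/2\le f\le2$, and hence

$$\partial P/\partial\epsilon_i\ge\alpha(2^{-m}\Psi_i-2^m\Psi_{i'}).$$

The same lower bound holds for $E[\epsilon_iP]$, which is an average of this derivative.

Let $\zeta_i=(2^{-m}\Psi_i-2^m\Psi_{i'})_+$ if $i$ is the first member of an empty pair, and $\zeta_i=0$ otherwise. Since $\sum_i\Psi_i=mp_1(z)$ and the partner of $i$ is uniform, we have, now unconditionally,

$$E\zeta_i\ge c\big(2^{-m}\Psi_i-2^mmp_1(z)/(n-1)\big)_+ .$$

Jensen's inequality and the triangle inequality give

$$E|p_f(z)-\hat p(z)|\ge c\Big(\sum_i(E\zeta_i)^2\Big)^{1/2}\ge c\sum_js_j(z)-Cn^{-1/2}p_1(z).$$

Integrating over $z$ yields $R_n\ge c\rho_n-Cn^{-1/2}$. Together with (3.8) this proves the assertion. $\square$

**Proof of Theorem 1.** In view of Proposition 2, only the last inequality remains. Let $\mu$ be the empirical measure of at least $n/3$ of the observations, and let $f_1,\dots,f_m\in\mathcal F$ be fixed. We first show that, with $\mu-f$ in position $j$,

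$$E\big\|q_*\big(f_1\otimes\dots\otimes(\mu-f)\otimes\dots\otimes f_m\big)\big\|_1\le C\rho_n.\tag{3.9}$$

At the point $z$ this density is a centered average of variables $\xi(X_i,z)$ with $0\le\xi\le B^{m-1}\psi_j$. Split $\xi$ according to whether $\psi_j$ exceeds $n\bar s_j(z)$. By (2.1), the expected modulus of the average is at most

$$C\int\psi_j\mathbf 1[\psi_j>n\bar s_j]\,dt+C\Big(\frac1n\int\psi_j^2\,\mathbf 1[\psi_j\le n\bar s_j]\,dt\Big)^{1/2}\le C\bar s_j(z).$$

This gives (3.9).

Now write $\hat p-p_f=T_1+T_2+T_3+T_4$ with

$$T_1=\hat p_F-\Pi_np_f,\qquad T_2=Dq_*\big(\hat f^{\otimes(m-1)}\otimes(\mu_2-f)\big),$$

$$T_3=Dq_*\big((\hat f^{\otimes(m-1)}-f^{\otimes(m-1)})\otimes f\big),\qquad T_4=\Pi_{n^a}p_f-p_f .$$

For each $z$, $\hat p_F(z)$ is a U-statistic whose kernel has second moment $n\Pi_np_f(z)$. The linear part of its Hoeffding decomposition is $\Pi_n$ applied to a sum of $m$ terms of the form (3.9). The higher-order part has variance at most $C\Pi_np_f(z)/n$. Hence $E\|T_1\|_1\le C\rho_n$.

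Since $\hat f$ and $\mu_2$ are independent, (3.9) gives $E\|T_2\|_1\le C\rho_n$. A telescoping sum and the choice of $\hat f$ give

$$\|T_3\|_1\le B^{m-1}\sum_{j<m}\|\hat f-f\|_{(j)}\le B^{m-1}\Big(2\sum_{j<m}\|\mu_1-f\|_{(j)}+\frac1n\Big).$$

So $E\|T_3\|_1\le C\rho_n$ by Proposition 1. Finally, $\|T_4\|_1\le C/n$ by Lemma 3. $\square$

**Proof of Theorem 2.** Shrink the box in (1.1) to $V=V_1\times\dots\times V_m$, where the $V_j$ are pairwise disjoint compact intervals and no $q_j$ vanishes on $V$. Then $u_j'\ne0$ on $V_j$. Also $\sum u_j(x_j)=\phi(q(x))$ on $V$, where $\phi=\varphi^{-1}$ has a nonvanishing derivative on $Z=q(V)$.

With $\alpha=\min\{1,B-1\}/2$, $\xi>0$ and $\theta\in[0,2\pi]^m$, put

$$f_{\xi,\theta}=c_{\xi,\theta}+\alpha\sum_j\mathbf 1_{V_j}\cos(\xi u_j+\theta_j),\qquad h_{\xi,\theta}=\mathbf 1_Z\exp\Big(-\mathrm i\xi\phi-\mathrm i\sum_j\theta_j\Big).$$

The constant $c_{\xi,\theta}$ makes $f_{\xi,\theta}$ integrate to one. It tends to one as $\xi\to\infty$, uniformly in $\theta$. Hence $f_{\xi,\theta}\in\mathcal F$ for large $\xi$.

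Expand $f_{\xi,\theta}^{\otimes m}$ and average $\int h_{\xi,\theta}\,p_{f_{\xi,\theta}}$ over $\theta$. Up to an error that vanishes as $\xi\to\infty$, only the terms containing each $e^{\mathrm i\theta_j}$ exactly once survive. They add up to

$$\Big(\frac\alpha2\Big)^m\sum_\pi\int_{V_{\pi(1)}\times\dots\times V_{\pi(m)}}\mathbf 1_Z(q)\exp\Big(\mathrm i\xi\Big[\sum_ju_{\pi(j)}(x_j)-\phi(q)\Big]\Big)dx,$$

where $\pi$ runs over all permutations. Now average over $\xi\in[T,2T]$ and let $T\to\infty$. Each integral tends to the volume of the set on which $q\in Z$ and the bracket vanishes. The identity permutation shows that the limit is at least $(\alpha/2)^m\operatorname{vol}(V)$.

Fix $n$ and an estimator $\hat p$ with finite maximal risk. Let $E_1$ denote expectation under the uniform density, so that $E_1\|\hat p\|_1<\infty$. The Riemann–Lebesgue lemma and dominated convergence give

$$E_{f_{\xi,\theta}}\Big|\int h_{\xi,\theta}\,\hat p\Big|\le B^nE_1\Big|\int_Ze^{-\mathrm i\xi\phi}\hat p\Big|\to0,\qquad \xi\to\infty .$$

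Since $|h_{\xi,\theta}|\le1$, the maximal risk of $\hat p$ is at least $(\alpha/2)^m\operatorname{vol}(V)$. This bound does not depend on $n$. $\square$

**Proof of Corollary 1.** We have $\sqrt n\,s_j(z)=\|\Pi_n\psi_j(\cdot,z)\|_2\le\|\psi_j(\cdot,z)\|_2$. By Lebesgue's differentiation theorem and Fatou's lemma, $\sqrt n\rho_n$ converges to the sum of the integrals in (1.3), whether finite or not. Now apply Theorems 1 and 2. $\square$

**Proof of Corollary 2.** Near each point of the square, one of $q_2,\partial_2q_2,\dots,\partial_2^{\nu-1}q_2$ is bounded away from zero. The one-dimensional sublevel set estimate and compactness give $\operatorname{vol}\{|q_2|\le\kappa\}\le C\kappa^{1/(\nu-1)}$.

Split $\psi_1$ into the contributions of $\{|q_2|\le\kappa\}$ and of its complement. At $(t,z)$, the second part is a sum of terms $1/|q_2(t,y)|$ with $q(t,y)=z$, at most one from each cell. Hence

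$$\int s_1\le\operatorname{vol}\{|q_2|\le\kappa\}+C\Big(\frac1n\int_{|q_2|>\kappa}\frac{dx}{|q_2|}\Big)^{1/2}.$$

The last integral is $O(\log(1/\kappa))$ for $\nu=2$ and $O(\kappa^{1/(\nu-1)-1})$ for $\nu>2$. The same applies to $s_2$. The choice $\kappa=n^{-(\nu-1)/\nu}$ gives the asserted rates as upper bounds for $\rho_n$.

For the lower bound put $z(t)=q(t,y(t))$. Then $z'(t)=q_1(t,y(t))\ne0$. Near a point of the arc we have $q(t,y)=z(t)+G(t,y)(y-y(t))^\nu$ with an analytic $G$ that does not vanish. Thus $|q_2|\le C|q-z(t)|^{1-1/\nu}$ there. It follows that for all $z$ in some interval,

$$\psi_1(t,z)\ge c|t-t(z)|^{1/\nu-1}$$

on a one-sided neighborhood of fixed length of the solution $t(z)$ of $z(t)=z$. For these $z$ we obtain

$$s_1^2(z)\ge cn^{-2/\nu}\sum_{1\le i\le cn}i^{2/\nu-2}.$$

This is of order $\log n/n$ for $\nu=2$ and of order $n^{-2/\nu}$ for $\nu>2$. Theorem 1 completes the proof. $\square$
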